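# Identifying Dynamic Sequential Plans by a Fixed-Point Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Tian's theorem that a dynamic sequential plan is identifiable whenever a certain causal effect is. The proof replaces variable elimination by one observation: a history occurs exactly when the plan and the system each give the answer that the other requires, and these two events are independent. We also give a short proof of the known converse for unrestricted plans.

## 1 Introduction

This paper concerns the prediction of a plan's consequences from observational data and a causal diagram in which some variables are hidden.

Suppose that a physician adjusts a drug dose as test results come in. Her rule determines doses from results, and the patient's physiology determines results from doses. A complete record of doses and results occurs if and only if it passes two checks: shown those results, the physician would give those doses; and given those doses, the patient would show those results. The first check involves only the plan. The second involves only an experiment with the doses fixed in advance.

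Tian (2008, Theorem 1) reduced the identification of dynamic plans to the identification of such experiments, by factorizing the joint distribution and eliminating the variables that are not ancestors of the outcome. We show that the two checks, applied to the ancestors of the outcome, already prove the whole theorem. This includes randomized plans, sets of outcomes, and hidden variables with observed parents.

Section 2 reviews earlier work and Section 3 specifies the model. Section 4 proves the theorem and then a converse. Section 5 compares the proof with earlier ones and shows that the converse can fail for an individual plan. Section 6 concludes.

## 2 Previous Work and Notation

Robins (1986) evaluated dynamic plans by the G-formula, using the principle that a subject whose treatments agree with a plan has the outcome that the plan would produce. Pearl (2006) expressed the effect of a deterministic plan through the effects of atomic interventions. These are the closest precedents for our argument. Pearl's formula involves every covariate that the plan reads, and Tian (2008, Section 5.2) showed that it gives a weaker criterion than Theorem 1 below.

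Tian conjectured that his criterion is also necessary. Shpitser and Sherman (2018) proved this for unrestricted plans, and Correa and Bareinboim (2020) gave completeness results for a more general problem with several data sources.

We also borrow two viewpoints from outside causal inference. Treating a controlled history as the unique solution of closed-loop equations goes back to [Witsenhausen, 1971]. Splitting its probability into one factor for each side of the loop is familiar from channels with feedback [Kramer, 1998].

Throughout, $G$ is a directed acyclic graph on observed variables $V$ and hidden variables $U$, all discrete. The set $V$ is partitioned into *actions* $X$, *outcomes* $Y$ and *covariates* $Z$. Lowercase letters denote values, and a variable counts as its own ancestor.

## 3 Problem Formulation

A *model* (causal Bayesian network) gives each variable $W$ a table $P(w|pa_w)$, conditional on its parents in $G$. A *plan* $\sigma$ replaces the table of each action $X_i$ by a known table $P^*(x_i|c_i)$ with a set $C_i$ of inputs. This covers atomic, conditional and random interventions. The *manipulated graph* $G_\sigma$ is obtained from $G$ by making $C_i$ the parent set of $X_i$. Inputs precede the action that reads them, so $G_\sigma$ is acyclic.

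As usual [Pearl, 2000], we implement each table, in the model or in the plan, by an equation

$$W=f_W(Pa_W,\varepsilon_W).$$

The noises $\varepsilon_W$ are independent and uniform on $[0,1)$, and $f_W(pa_w,\cdot)$ takes the value $w$ on an interval whose length is the table entry. Once the noises and any variables without an equation are given, *an acyclic system of equations has exactly one solution*, found by substitution. An assignment is that solution if and only if it satisfies every equation. Its probability is therefore the product of the table entries, which is the definition used in [Tian, 2008].

We write $P(\cdot\,;\sigma)$ for the distribution under $\sigma$. For $S\subseteq V$, the causal effect $Q[S](v)=P_{v\setminus s}(s)$ is the probability that $S=s$ when the other observed variables are held at their values in $v$.

**Definition 1** [*Identifiability*] *A quantity is identifiable if it has the same value in any two models over $G$ that share a positive observed distribution $P(v)$.*

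The proof of Theorem 1 does not use positivity.

## 4 Identification of Sequential Plans

We place the same restriction on plans as Tian does.

**Assumption 1** *Every input set $C_i$ consists of observed variables.*

Let $A$ be the set of ancestors of $Y$ in $G_\sigma$, hidden ones included. Put

$$X_D=A\cap X,\qquad Z_D=A\cap Z,\qquad D=Y\cup Z_D.$$

In this section $x$ denotes a value of $X_D$ and $d$ a value of $D$.

**Theorem 1** [Tian, 2008] *If $Q[D]$ is identifiable, then so is $P(y;\sigma)$.*

*Proof:* Under the plan, the equations for the variables in $A$ mention no variable outside $A$. Fix the noises and divide these equations into two groups.

- *The equations for $A\setminus X$.* Given $x$, their solution yields a value $F(x)$ of $D$. The same equations hold under any atomic intervention on $V\setminus D$, so $\Pr(F(x)=d)=Q[D](v)$ for every $v$ extending $(x,d)$. Write this number as $Q[D](x,d)$.
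- *The equations for $X_D$.* By Assumption 1 they mention only $X_D$ and $D$. Given $d$, their solution is a value $g(d)$ of $X_D$. The number $\pi(x,d)=\Pr(g(d)=x)$ depends on the plan alone.

The plan produces the unique assignment to $A$ that solves both groups. Hence

$$(X_D,D)=(x,d)\quad\Longleftrightarrow\quad g(d)=x\ \text{ and }\ F(x)=d. \tag{1}$$

The two events on the right involve disjoint sets of noises, so

$$P(x,d;\sigma)=\pi(x,d)\,Q[D](x,d). \tag{2}$$

Thus the plan and $Q[D]$ determine the distribution of $D$, which contains $Y$. □

The event $g(d)=x$ says that each action equation holds at $(x,d)$, so $\pi$ is a product of entries of the plan's tables. Eq. (2) therefore also gives Tian's explicit formula, his Eq. (15):

$$P(y;\sigma)=\sum_{x,\,z_D}\ \prod_{\{i\mid X_i\in X_D\}}P^*(x_i|c_i)\;Q[D](x,d). \tag{3}$$

We turn to necessity. The next theorem is a version of the completeness result of [Shpitser and Sherman, 2018] in which state spaces may be enlarged. Its proof needs no description of the graphs in which $Q[D]$ fails to be identifiable. It adapts two known devices: passing parities along a forest [Shpitser and Pearl, 2006] and appending a bit to a variable [Huang and Valtorta, 2006].

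**Theorem 2** *Fix $G$, $X$, $Y$ and the input sets $C_i$, and suppose that $Q[D]$ is not identifiable. After the state space of each variable in $A$ is doubled, there is a plan $\sigma$ with these input sets for which $P(y;\sigma)$ is not identifiable.*

*Proof:* Take two models with the same positive $P(v)$ whose values of $Q[D]$ differ at $(x^*,d^*)$. Let each member of $A\setminus Y$ choose one of its children in $G_\sigma$ that lies in $A$, and let $K(W)$ be the set of variables that chose $W$.

Append a sign $S_W\in\{-1,1\}$ to each $W\in A$, and consider the rule

$$S_W=N_W\prod_{W'\in K(W)}S_{W'}. \tag{4}$$

Here $N_W$ is a random sign drawn with fresh noise. Its conditional mean is $1/2$ if $W$ is hidden or if the original coordinate of $W$ agrees with $(x^*,d^*)$, and is $0$ otherwise.

Extend both models as follows. Original coordinates are generated as before, the signs of actions are fair coins, and the other signs follow (4). This respects $G$, because $G$ and $G_\sigma$ have the same arrows into non-actions. Given all original coordinates, the distribution of the signs is positive, depends only on $v$, and is the same in both models. So the extended models share a positive observed distribution.

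Let $\sigma$ set the original coordinates of $X_D$ to $x^*$, generate their signs by (4), and set the remaining actions to constants. This is allowed since $K(X_i)\subseteq C_i$. Under $\sigma$ the original coordinates of $D$ equal $F(x^*)$, and (4) holds for every $W\in A$.

Multiply (4) over $W\in A$. Each $S_W$ with $W\notin Y$ occurs once on each side and cancels. Conditioning on the original coordinates then gives

$$E\Big[\prod_{W\in Y}S_W\Big]=E\Big[\prod_{W\in A}N_W\Big]=2^{-|A|}\Pr(F(x^*)=d^*)=2^{-|A|}\,Q[D](x^*,d^*). \tag{5}$$

The two models therefore give different distributions of the extended outcome. □

For finite state spaces, the difference between the two models' values of $E[\prod_{W\in Y}S_W]$ is a polynomial in the plan's tables, and (5) shows that it is not identically zero. So almost every plan on the doubled spaces is non-identifiable, including plans that depend on all their inputs.

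We illustrate Theorem 1 with the diagram

$$Z_0\to X_1\to Y,\quad Z_0\to Y,\quad X_1\leftarrow U_1\to Z_1,\quad X_1\to Z_1\to U_2\to Z_2\leftarrow X_2, \tag{6}$$

and a plan with $C_1=\{Z_0\}$ and $C_2=\{Z_1\}$. Here $A=\{Z_0,X_1,Y\}$. The first group consists of the equations for $Z_0$ and $Y$, and the second of the equation for $X_1$. We obtain

$$P(y;\sigma)=\sum_{x_1,z_0}P^*(x_1|z_0)\,P(z_0)\,P(y|x_1,z_0).$$

## 5 Discussion

### 5.1 No elimination is needed

Tian's derivation begins with the product over all variables. It moves the plan's factors outside the sum over $U$ and recognizes the rest as $Q[Y\cup Z]$ (his Eqs. (6)–(8) and (14)). It then sums out the non-ancestors of $Y$.

That last step is stated in one sentence, but checking it takes an induction that alternates between the plan's factors and the factors inside $Q$. In diagram (6) one sums over $z_2$ inside $Q$, checks that the result is free of $x_2$, and sums over $x_2$ outside $Q$. The variable $Z_1$ still has the hidden child $U_2$, so $u_2$ must be eliminated before $z_1$. Finally one checks that what remains is $Q[D]$, whose defining sum (his Eq. (13)) still contains the factor $P(u_2|z_1)$.

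The general counterfactual machinery of [Correa et al., 2021, Theorems 1 and 2] also passes to ancestral sets. It uses an unnesting theorem and then a factorization, proved by applying composition and exclusion rules to one variable at a time.

Our proof does not form $Q[Y\cup Z]$, rearrange a sum, or process any variable outside $A$. That $Q[D]$ depends only on $(x,d)$ is evident from the definition of $F$. The proof needs only the standard representation of tables by equations, uniqueness of solutions, and the independence of two events. The original argument is itself elementary and brief in print, so the saving is in the steps that a reader must supply.

The proof also isolates the only independence that matters, namely that between the plan's noises and the system's. Eq. (2) holds with the same proof if hidden variables are continuous, if the system's noises are dependent, or if several actions share a random device.

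### 5.2 Is the criterion necessary for each plan?

It is not, even if every action depends on all of its inputs. Take binary variables and the diagram

$$X_1\leftarrow U_1\to Z_2\leftarrow U_2\to Z_1,\qquad X_1\to Z_1,\qquad X_2\to Y.$$

Let the plan set $X_1=1$ and toss a fair coin to decide whether $X_2$ copies $Z_1$ or $Z_2$. Then $D=\{Z_1,Z_2,Y\}$. Since $X_1$ is independent of $U_2$ and is not an ancestor of $Z_2$, we have $P_{x_1}(z_1)=P(z_1|x_1)$ and $P_{x_1}(z_2)=P(z_2)$. The plan is therefore identified as

$$P(y;\sigma)=\tfrac12\sum_a P(y|X_2=a)\,\big[P(Z_1=a|X_1=1)+P(Z_2=a)\big].$$

However, $Q[D]$ is not identifiable. Let $U_1,U_2,X_2$ be fair bits and let $B,B'$ be bits equal to $1$ with probability $1/4$, all five independent. For $\theta\in\{0,1\}$ define a model by

$$X_1=U_1,\quad Z_1=U_2\oplus\theta X_1,\quad Z_2=U_2\oplus\theta U_1\oplus B,\quad Y=X_2\oplus B'.$$

In both models $X_1,Z_1,X_2$ are independent fair bits, independent of $Z_1\oplus Z_2=B$ and $X_2\oplus Y=B'$. So the observed distributions are equal and positive. Under $do(x_1,x_2)$,

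$$Z_1\oplus Z_2=\theta(x_1\oplus U_1)\oplus B,$$

which equals $1$ with probability $1/4$ if $\theta=0$ and with probability $1/2$ if $\theta=1$. Thus necessity holds for the class of plans with given inputs, as in Theorem 2, but can fail for a particular member of the class.

## 6 Conclusion

A history under a dynamic plan is the joint solution of two independent systems of equations, one belonging to the plan and one to an atomic experiment. Multiplying their probabilities proves Tian's theorem and yields his formula. Carrying one extra bit along the ancestors of the outcome shows that the criterion is exact when plans and state spaces are unrestricted.
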